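\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Distribution Free Crossing Inequalities\\ for Random Walks and Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a random walk in $\R^d$ with independent identically distributed (i.i.d.) steps, and a convex Borel set $K$. Without moment or symmetry assumptions, we prove that the expected number of times the walk enters or leaves $K$ in $n$ steps is at most $C(d^{1/4}\sqrt n+d\log^{7/2}(ed))$. For all $d$ and $n$, some walk and some convex set give at least $c\min\{n,\,d^{1/4}\sqrt n+d\}$. Here $c,C>0$ are absolute constants. Symmetric walks obey the bound $4\sqrt n+1$ in every dimension, so for large $n$ the cost of removing symmetry has exact order $d^{1/4}$. The main tool is a version of Ball's Gaussian surface area inequality for sums of arbitrary independent random vectors.
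\end{abstract}

\section{Introduction}

The number of sign changes of a random walk can be bounded with almost no information about its steps. Erd\H{o}s and Hunt (1953) showed this for symmetric continuous distributions. For any real random walk $S_n=X_1+\cdots+X_n$ with i.i.d. steps and any level $l$, Siegmund-Schultze and von Weizs\"acker (2007) proved
\begin{equation}\label{ssw}
\P\big(\sgn(S_n-l)\neq\sgn(S_{n-1}-l)\big)=O(n^{-1/2}).
\end{equation}
They passed from symmetric to general steps through the inequality $\P(|X+Y|\le1)<2\,\P(|X-Y|\le 1)$ for i.i.d. $X,Y$. Dong, Li and Li (2014) extended this inequality to Banach spaces and suggested studying the analogues of \eqref{ssw} there.

We take up this problem, with the boundary of a convex set in the role of the level. A crossing can then no longer be reduced to a small ball event for $S_n$, and the covering numbers in the inequality of Dong, Li and Li grow exponentially with the dimension $d$. By a different method, we show that the square root law survives in every finite dimension, and that for large $n$ the true cost of removing symmetry is $d^{1/4}$.

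Throughout, convex sets are Borel, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants which may change from line to line. We write $S_0=0$ and
\[
L:=\log(ed).
\]
The first theorem bounds the effect of resampling one summand.

\begin{theorem}\label{t1}
Let $X_1,\dots,X_n$ be independent $\R^d$-valued random vectors with sum $S_n$, and let $(X_i')$ be an independent copy of $(X_i)$. For every convex set $K\subseteq\R^d$,
\begin{equation}\label{e1}
\sum_{i=1}^n\P\big(1_K(S_n)\ne 1_K(S_n-X_i+X_i')\big)\le C\big(d^{1/4}\sqrt n+dL^{5/2}\big).
\end{equation}
\end{theorem}

\begin{corollary}\label{c1}
In the same setting, let $\widetilde S_n$ be obtained from $S_n$ by replacing each $X_i$ by $X_i'$, independently with probability $\delta\in(0,1]$. Then
\[
\P\big(1_K(S_n)\ne1_K(\widetilde S_n)\big)\le C\big(d^{1/4}\sqrt\delta+dL^{5/2}\delta\big).
\]
\end{corollary}

Up to constants, Corollary \ref{c1} contains two known results. For $d=1$ it gives the theorem of Peres (2004) on the noise sensitivity of weighted majority. For i.i.d. Gaussian summands, letting $n\to\infty$ and then $\delta\to0$ gives the theorem of Ball (1993) that convex sets have Gaussian surface area $O(d^{1/4})$. Nazarov (2003) showed that this order is optimal.

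Bounds like \eqref{e1} were known for special sets or special distributions. The theorem of Kane (2014) gives $C\sqrt{n\log(2k)}$ for polyhedra with $k$ facets, and the bound for polynomial threshold functions of OpenAI (2026) gives $C\sqrt n$ for ellipsoids. Black, Blais and Harms (2023) found the maximal influence of a convex subset of $\{-1,0,1\}^d$ up to a logarithmic factor. A direct application of the central limit theorem does not give \eqref{e1}, even for bounded i.i.d. steps: the recent Berry--Esseen bounds of Ling (2026) and Zhilova (2026) have error of order at least $d/\sqrt n$, whereas each term of \eqref{e1} must be bounded by $Cd^{1/4}/\sqrt n$ for large $n$.

For a random walk with i.i.d. steps, define the number of crossings
\[
N_n(K):=\#\{1\le k\le n: 1_K(S_k)\ne1_K(S_{k-1})\}.
\]
Let $M(d,n)$ be the supremum of $\E N_n(K)$ over all step distributions on $\R^d$ and all convex sets $K\subseteq \R^d$. Our main result determines it up to a power of $L$ for all $d$ and $n$, and up to absolute constants when $n$ is large.

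\begin{theorem}\label{t2}
For all $d,n\ge1$,
\begin{equation}\label{e2}
c\min\big\{n,\ d^{1/4}\sqrt n+d\big\}\le M(d,n)\le C\min\big\{n,\ d^{1/4}\sqrt n+dL^{7/2}\big\}.
\end{equation}
In particular, $c\,d^{1/4}\sqrt n\le M(d,n)\le C\,d^{1/4}\sqrt n$ whenever $n\ge d^{3/2}L^7$.
\end{theorem}

This should be compared with the symmetric case, which follows easily from Sparre Andersen's theorem. Black, Blais and Harms (2023) use that theorem for a similar purpose.

\begin{proposition}\label{p1}
For a random walk with i.i.d. symmetric steps in a separable Banach space, and any closed convex set $K$, we have $\E N_n(K)\le4\sqrt n+1$.
\end{proposition}

By the lower bound in \eqref{e2}, no distribution free bound of order $o(n)$ holds without symmetry in any infinite dimensional Banach space. The last theorem concerns a single time, as \eqref{ssw} does.

\begin{theorem}\label{t3}
For a random walk in $\R^d$ with i.i.d. steps distributed as $X$, let
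\[
\pi_n:=\sup_{K\ \mathrm{convex}}\P\big(1_K(S_n)\ne1_K(S_{n-1})\big).
\]
\begin{enumerate}
\item[(a)] If $\P(\ip\nu X\ge0)\ge\alpha>0$ for all $\nu\in\R^d$, then
\begin{equation}\label{e3}
\pi_n\le \frac C{\alpha^2}\Big(\frac{d^{1/4}}{\sqrt n}+\frac{dL^{5/2}}n\Big).
\end{equation}
This applies to every symmetric $X$ with $\alpha=1/2$, and the order $d^{1/4}$ cannot be improved in that case.
\item[(b)] If $X$ is concentrated on a hyperplane not containing the origin, then $\pi_n=1$ for all $n$. Otherwise $\pi_n=O(n^{-1/2})$, with a constant depending on the distribution of $X$.
\end{enumerate}
\end{theorem}

Part (b) strengthens the theorem of Zaitsev (2023), who proved the same dichotomy for the smaller quantity $\sup_K|\P(S_n\in K)-\P(S_{n-1}\in K)|$.

\section{Proof of Theorem \ref{t1}}

Symmetrization will reduce the theorem to sums $S=\sum_i\eps_iv_i$, where $v_i\in\R^d$ are fixed and the $\eps_i$ are independent uniform signs. We first bound the probability that $S$ lies in a thin shell around a convex set. We then convert this into a bound on the number of signs whose change moves $S$ across the boundary. The vectors $v_i$ may have arbitrarily many different scales, which we handle by giving them weights.

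For a function $F$ of the signs, $F^{(i)}$ denotes its value after changing the sign of $\eps_i$. Thus
\begin{equation}\label{flip}
\E\,\eps_i(F-F^{(i)})=2\,\E\,\eps_iF.
\end{equation}
We call $f:\R^d\to\R$ \emph{polyhedral} if it is the maximum of finitely many affine functions whose gradients are unit vectors, called its \emph{normals}. Let $\nu(x)$ be the normal of the first affine function attaining the maximum at $x$. Then
\begin{equation}\label{sub}
f(x+y)\ge f(x)+\ip{\nu(x)}y.
\end{equation}
If $g$ is nondecreasing and $C^1$, it follows that, with $t=f(x)$ and $a=\ip{\nu(x)}y$,
\begin{equation}\label{breg}
g(f(x+y))-g(t)-g'(t)a\ge\int_0^a\big(g'(t+r)-g'(t)\big)\,dr.
\end{equation}

We also use a standard estimate. Let $W$ be either of the random variables
\[
\sup_{\nu}\Big|\sum_{i=1}^n\eps_i\sgn\ip\nu{v_i}\Big|,\qquad
\sup_\nu\Big|\sum_{i=1}^n\big(1_{\{\ip\nu{X_i}\le0\}}-\P(\ip\nu{X_i}\le0)\big)\Big|,
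\]
where the $X_i$ are i.i.d. in $\R^d$. Then
\begin{equation}\label{vc}
\E W\le C\sqrt{dn},\qquad\Var W\le n.
\end{equation}
The first bound holds because half-spaces through the origin have VC dimension $d$; see Vershynin (2018, Section 8.3). The second follows from the Efron--Stein inequality.

\subsection{Thin shells}

The factor $d^{1/4}$ comes from the following lemma. In its proof we change the signs at rates chosen so that the sum has almost no drift, while the uniform distribution remains almost stationary.

\begin{lemma}\label{l1}
Let $u_1,\dots,u_m\in\R^d$ and $\tau>0$ satisfy $|u_i|\le\tau$ and $A:=\sum_iu_iu_i^T\preceq I$. Let $f$ be polyhedral, $U=\sum_i\eps_iu_i$ and $b_i=\ip{\nu(U)}{u_i}$. For every $s>0$,
\[
Q:=\E\Big[1_{\{0<f(U)\le s\}}\sum_{i:\,|b_i|\le s}b_i^2\Big]\le Cs\big(d^{1/4}+\tau\sqrt{dL}\big).
\]
\end{lemma}

\begin{proof}
Put $\Delta=d^{-1/4}$. Since $\sum_ib_i^2\le1$, we may assume $s\le\Delta$. Let $\kappa=8L\tau^2$ and $r_{ij}=\ip{u_i}{(A+\kappa I)^{-1}u_j}$. The symmetric matrix $(r_{ij})$ has rank at most $d$ and eigenvalues in $[0,1]$. Hence
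\[
\sum_jr_{ij}^2\le r_{ii}\le\frac{\tau^2}\kappa=\frac1{8L},\qquad\sum_ir_{ii}\le d.
\]
Let $Y_i=\sum_{j\ne i}r_{ij}\eps_j$, and let $Z_i$ be the point of $[-1/2,1/2]$ nearest to $Y_i$. By Hoeffding's inequality, when $r_{ii}>0$,
\[
\E|Y_i-Z_i|\le\int_{1/2}^\infty2e^{-t^2/(2r_{ii})}\,dt\le4r_{ii}e^{-1/(8r_{ii})}\le\frac{4r_{ii}}d.
\]
So $\sum_i\E|Y_i-Z_i|\le4$. Since $\E(\sum_i\eps_iY_i)^2=2\sum_{i\ne j}r_{ij}^2\le2d$, we get
\begin{equation}\label{div}
\E\Big|\sum_i\eps_iZ_i\Big|\le6\sqrt d.
\end{equation}
Next,
\[
\sum_i(\eps_i-Y_i)u_i=\kappa(A+\kappa I)^{-1}U+\sum_ir_{ii}\eps_iu_i.
\]
The first vector on the right has second moment $\kappa^2\tr\big(A(A+\kappa I)^{-2}\big)\le\kappa d/4$, and the other has second moment at most $\tau^2d$. Therefore
\begin{equation}\label{drift}
\E\Big|\sum_i(\eps_i-Z_i)u_i\Big|\le7\tau\sqrt{dL}.
\end{equation}

Define $g$ by $g(-2s)=0$ and the following rule: $g'$ is continuous, vanishes outside $(-2s,3s+\Delta)$, equals $1$ at $3s$, and is linear on $[-2s,3s]$ and on $[3s,3s+\Delta]$. Then $0\le g'\le1$ and $0\le g\le3\Delta$. Set
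\[
h=g(f(U)),\qquad B_i=h^{(i)}-h+2\eps_ib_i\,g'(f(U)).
\]
Apply \eqref{breg} with $x=U$ and $y=-2\eps_iu_i$. Since $g''\ge-1/\Delta$ almost everywhere, we always have $B_i\ge-2b_i^2/\Delta$. If $0<f(U)\le s$ and $|b_i|\le s$, only the interval $[-2s,3s]$ is involved, and $B_i\ge2b_i^2/(5s)$. The rates $\lambda_i=1-\eps_iZ_i$ lie in $[1/2,3/2]$, so
\[
\sum_i\E\lambda_iB_i\ge\frac Q{5s}-\frac3\Delta.
\]
On the other hand, $Z_i$ does not depend on $\eps_i$. Thus $\E\lambda_i(h^{(i)}-h)=\E(\lambda_i^{(i)}-\lambda_i)h=2\,\E\eps_iZ_ih$. By \eqref{div} and \eqref{drift},
\begin{align*}
\sum_i\E\lambda_iB_i&=2\,\E\Big[h\sum_i\eps_iZ_i\Big]+2\,\E\Big[g'(f(U))\Big\langle\nu(U),\sum_i(\eps_i-Z_i)u_i\Big\rangle\Big]\\
&\le36\Delta\sqrt d+14\tau\sqrt{dL}.
\end{align*}
The lemma follows because $1/\Delta=\Delta\sqrt d=d^{1/4}$.
\end{proof}

Lemma \ref{l1} counts only the steps whose normal component is at most the width of the shell. For the other steps we need a chaining estimate of the kind used by Rudelson and Vershynin (2008). Let $\phi(t)=t|t|$, and note that
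\begin{equation}\label{phi}
\tfrac12|x|\,|x-y|\le|\phi(x)-\phi(y)|\le(|x|+|y|)\,|x-y|.
\end{equation}

\begin{lemma}\label{l2}
Suppose $\sum_iu_iu_i^T=I$ and $|u_i|\le\tau$, where $\tau\ge d^{-1/2}$. Then
\[
\E\sup_{|p|\le1}\sum_i\eps_i\phi(\ip p{u_i})\le C\tau L^{3/2}.
\]
\end{lemma}

\begin{proof}
Consider the norm $\|p\|=\max_i|\ip p{u_i}|\le\tau|p|$. By \eqref{phi}, the process has sub-Gaussian increments with respect to $2\|p-p'\|$ on the Euclidean unit ball. Let $\mathcal N(t)$ be the covering number of that ball by $\|\cdot\|$-balls of radius $t$. Then $\mathcal N(t)=1$ for $t\ge\tau$, and $\log\mathcal N(t)\le d\log(3\tau/t)$ for $t<\tau$.

For a standard Gaussian vector $G$ and $q=2L$, the identity $\sum_i|u_i|^2=d$ gives
\[
\E\|G\|\le\Big(\sum_i\E|\ip G{u_i}|^q\Big)^{1/q}\le\sqrt q\,\tau\,(d/\tau^2)^{1/q}\le C\tau\sqrt L.
\]
We now use the dual Sudakov inequality $t\sqrt{\log\mathcal N(t)}\le C\,\E\|G\|$ and Dudley's entropy bound; see Ledoux and Talagrand (1991, Chapters 3 and 11). The expected supremum is at most
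\[
C\int_0^\tau\sqrt{\log\mathcal N(t)}\,dt\le C\int_0^{\tau/d}\sqrt{d\log(3\tau/t)}\,dt+C\int_{\tau/d}^\tau\frac{\tau\sqrt L}t\,dt\le C\tau L^{3/2}.\qedhere
\]
\end{proof}

We say that $v_1,\dots,v_n$ are \emph{$\tau$-regular with weights} $w_i\in\{1,\frac12,\frac14,\dots\}$ if the vectors $u_i=w_iv_i$ satisfy
\[
|u_i|\le\tau,\qquad\sum_iu_iu_i^T=I.
\]
No upper bound is imposed on $|v_i|$. In the rest of this section, $S=\sum_i\eps_iv_i$ and $\theta=d^{-1/2}$.

\begin{lemma}\label{l3}
If $v_1,\dots,v_n$ are $\tau$-regular and $\tau\ge\theta$, then every polyhedral $f$ satisfies
\[
\P(0<f(S)\le\theta)\le C\big(d^{-1/4}+\tau L^{3/2}\big).
\]
\end{lemma}

\begin{proof}
Say that a unit vector $\nu$ has type $*$, respectively type $j\in\{0,1,\dots\}$, if
\[
\sum_{i:\,|\ip\nu{v_i}|>\theta}\ip\nu{u_i}^2\ge\frac12,\qquad\text{respectively}\qquad
\sum_{i:\,w_i=2^{-j},\ |\ip\nu{v_i}|\le\theta}\ip\nu{u_i}^2\ge\frac1{4(j+1)^2}.
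\]
Every unit vector has a type, since $\sum_i\ip\nu{u_i}^2=1$ and $\pi^2/24<1/2$. Assign one type to each normal of $f$. Grouping the affine functions accordingly, we write $f$ as a maximum of polyhedral functions $f_*,f_0,f_1,\dots$, with empty groups omitted. It suffices to add up the shell probabilities of these functions.

For $f_j$, condition on the signs with $w_i\ne2^{-j}$. Then $S=x_0+2^jU$, where $x_0$ is fixed and $U=\sum_{i:\,w_i=2^{-j}}\eps_iu_i$. The function $y\mapsto2^{-j}f_j(x_0+2^jy)$ is polyhedral with the same normals as $f_j$. Lemma \ref{l1} with $s=2^{-j}\theta$ gives
\[
\P(0<f_j(S)\le\theta)\le C(j+1)^22^{-j}\big(d^{-1/4}+\tau\sqrt L\big).
\]
The sum over $j$ has the required order.

For $f_*$, let $\nu(x)$ refer to $f_*$. Choose $g$ with $g'=0$ on $(-\infty,-\theta]$, $g'=1$ on $[2\theta,\infty)$, and $g'$ linear in between. Put
\[
t=f_*(S),\qquad a_i=\ip{\nu(S)}{v_i},\qquad z_i=g'(t)w_ia_i=\ip{g'(t)\nu(S)}{u_i}.
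\]
Since $g$ is convex, the right side of \eqref{breg} is nonnegative. Adding \eqref{breg} for the move from $S$ to $S^{(i)}$ and for the reverse move, we obtain
\begin{equation}\label{mono}
\frac2{w_i}\,\eps_i\big(z_i-z_i^{(i)}\big)\ge\int_0^{-2\eps_ia_i}\big(g'(t+r)-g'(t)\big)\,dr\ge0.
\end{equation}
Suppose $0<t\le\theta$ and $|a_i|>\theta$. Then $|g'(t+r)-g'(t)|\ge1/3$ for $|r|\ge\theta$, so the integral is at least $(2|a_i|-\theta)/3\ge|a_i|/3$. Also $|z_i|\ge w_i|a_i|/3$. By \eqref{phi},
\[
\eps_i\big(\phi(z_i)-\phi(z_i^{(i)})\big)\ge\frac{(w_ia_i)^2}{36}.
\]
In all other cases the left side is nonnegative, by \eqref{mono} and the monotonicity of $\phi$. We sum over $i$, use the definition of type $*$, and apply \eqref{flip}:
\[
\frac1{72}\,\P(0<f_*(S)\le\theta)\le2\,\E\sum_i\eps_i\phi(z_i).
\]
As $|g'(t)\nu(S)|\le1$, Lemma \ref{l2} bounds the right side by $C\tau L^{3/2}$.
\end{proof}

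\subsection{From shells to crossings}

The next proof correlates $\eps_i$ with the sign of a directional derivative of $f$. Its one dimensional prototype is the proof of Proposition 1 in Siegmund-Schultze and von Weizs\"acker (2007). Convexity along edges of the cube is also used for boundary estimates by Chernozhukov, Chetverikov, Kato and Koike (2026, Lemma C.1).

\begin{lemma}\label{l4}
Let $v_1,\dots,v_n$ be $\tau$-regular with $\tau\ge\theta$, and let $T=\{i:w_i=1\}$. If $K=\{f\le0\}$ with $f$ polyhedral, then
\[
\sum_{i\in T}\P\big(1_K(S)\ne1_K(S^{(i)})\big)\le C\big(d^{1/4}\sqrt n+\tau L^{3/2}\sqrt{dn}\big).
\]
\end{lemma}

\begin{proof}
Let $\rho$ be the bound in Lemma \ref{l3}. Applying that lemma to $f-m\theta$, we have $\P(m\theta<f(S)\le(m+1)\theta)\le\rho$ for every $m$. Define the random variables
\[
H=\min\{1,f(S)_+/\theta\},\qquad V=1_{\{f(S)>0\}}-H,\qquad\sigma_i=\sgn\ip{\nu(S)}{v_i}.
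\]
Then $0\le V\le1$ and $\E V\le\rho$. We claim that
\begin{equation}\label{edge}
\big|1_K(S)-1_K(S^{(i)})\big|\le\eps_i\big(V\sigma_i-(V\sigma_i)^{(i)}\big)+\big|H-H^{(i)}\big|.
\end{equation}
Both sides are unchanged when $\eps_i$ changes sign, so we may assume $f(S)\ge f(S^{(i)})$. If equality holds, \eqref{sub} gives $\eps_i\sigma_i\ge0\ge\eps_i\sigma_i^{(i)}$, and the left side of \eqref{edge} is zero. Otherwise \eqref{sub} gives $\eps_i\sigma_i=1$. The right side is then at least $V-V^{(i)}+H-H^{(i)}$, which equals the left side. This proves \eqref{edge}.

Let $W=\sup_\nu|\sum_{i\in T}\eps_i\sgn\ip\nu{v_i}|$. By \eqref{flip} and \eqref{vc}, the first terms on the right of \eqref{edge} have total expectation
\[
2\,\E\Big[V\sum_{i\in T}\eps_i\sigma_i\Big]\le2\,\E VW\le2\rho\,\E W+2\sqrt{\Var W}\le C\rho\sqrt{dn}+2\sqrt n.
\]
The second terms have total expectation $2\,\E D$, where $D=\sum_{i\in T}(H-H^{(i)})_+$. With $a_i=\ip{\nu(S)}{v_i}$, we have $\sum_{i\in T}a_i^2\le1$ and $f(S)-f(S^{(i)})\le2|a_i|$. Hence $D\le2\sqrt n/\theta=2\sqrt{dn}$ always, and $D=0$ when $f(S)\le0$.

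Suppose $(m+1)\theta<f(S)\le(m+2)\theta$ with $m\ge1$. A nonzero term of $D$ requires $f(S^{(i)})<\theta$, and hence $2|a_i|>m\theta$. There are at most $4d/m^2$ such terms, each at most $1$. Thus
\[
\E D\le4\rho\sqrt{dn}+\rho\sum_{m\ge1}\frac{4d}{m^2}\le C\rho\sqrt{dn},
\]
since regularity forces $n\ge d$. Substituting the value of $\rho$ completes the proof.
\end{proof}

\subsection{Arbitrary summands}

Regularity can be achieved by changing few weights. The following is a dyadic form of the leverage score reweighting of Cohen et al. (2015).

\begin{lemma}\label{l5}
Suppose that any $d$ of $v_1,\dots,v_n$ are linearly independent. Let $4d\le m\le n/2$ and $\tau^2=4d/m$. After an invertible linear transformation, the vectors are $\tau$-regular with at most $m$ weights different from $1$.
\end{lemma}

\begin{proof}
Given weights, put $\Sigma=\sum_iw_i^2v_iv_i^T$ and $\ell_i=w_i^2\ip{v_i}{\Sigma^{-1}v_i}$, so that $\sum_i\ell_i=d$. Start with all weights equal to $1$. As long as some $\ell_i$ exceeds $\tau^2$, halve the corresponding $w_i$. This decreases $\Sigma$, so $\ell_i$ remains above $\tau^2/4$ and no other $\ell_j$ decreases.

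At every stage, therefore, $w_i<1$ implies $\ell_i>\tau^2/4$, and there are at most $m$ such indices. At least $d$ weights remain equal to $1$. Hence $\Sigma\succeq\eta I$ throughout, for some $\eta>0$ depending only on the vectors. Every changed weight then satisfies $w_i^2|v_i|^2>\eta\tau^2/4$, so the process stops. At that point, apply $\Sigma^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $J(n)$ be the supremum of $\sum_{i\le n}\P(1_K(S)\ne1_K(S^{(i)}))$ over all $v_1,\dots,v_n\in\R^d$ and all convex $K$. Clearly $J(n)\le n$.

We may assume that $K$ contains some but not all values of $S$. Each value outside $K$ can be strictly separated from the convex hull of the values in $K$. So we may take $K$ to be a polyhedron with no value of $S$ on its boundary. A small perturbation of the $v_i$ then changes none of the indicators, and makes any $d$ of them independent.

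Let $m$ be an integer with $4d\le m\le\min\{n/2,4d^2\}$, and apply Lemma \ref{l5}. Here $\tau^2=4d/m\ge1/d$, so Lemma \ref{l4} handles the indices of weight $1$. Conditioning on their signs shows that the other indices contribute at most $J(m)$. Thus
\begin{equation}\label{rec}
J(n)\le J(m)+C\Big(d^{1/4}\sqrt n+dL^{3/2}\sqrt{n/m}\Big).
\end{equation}
For $n\le8d^2$, use \eqref{rec} repeatedly with $m=\lfloor n/2\rfloor$ until fewer than $8d$ vectors remain. There are at most $2L$ rounds, and the terms $d^{1/4}\sqrt n$ decrease geometrically. This gives
\begin{equation}\label{J}
J(n)\le C\big(d^{1/4}\sqrt n+dL^{5/2}\big).
\end{equation}
For $n>8d^2$, use \eqref{rec} once with $m=4d^2$. Since $L^{3/2}\le Cd^{1/4}$, we obtain \eqref{J} again.

Finally, interchange $X_i$ and $X_i'$ whenever $\eps_i=-1$. This preserves their joint distribution, and the sum becomes
\[
\sum_i\frac{X_i+X_i'}2+\sum_i\eps_i\frac{X_i-X_i'}2.
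\]
Resampling the $i$th summand now means changing $\eps_i$. Conditioning on all $X_i,X_i'$, we see that the left side of \eqref{e1} is at most $J(n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
We use the block argument of Peres (2004). Let $m=\lfloor1/\delta\rfloor\ge1/(2\delta)$. Place each index independently in one of the blocks $1,\dots,m$, with probability $\delta$ each, and otherwise in block $0$. Given the blocks, apply Theorem \ref{t1} to the $m+1$ block sums. After averaging over the blocks, each of the terms $1,\dots,m$ equals $\P(1_K(S_n)\ne1_K(\widetilde S_n))$. Divide by $m$.
\end{proof}

\section{Proof of Theorem \ref{t2}}

From now on the steps are i.i.d. copies of $X$. For upper bounds in $\R^d$ it is enough to treat polyhedra, that is, finite intersections of half-spaces $\{x:\ip\nu x\le b\}$. Indeed, with respect to the sum of the distributions of $S_0,\dots,S_n$, a convex Borel set is approximated from inside by convex hulls of compact subsets, and these are approximated from outside by polyhedra. In particular, Proposition \ref{p1} extends to all convex Borel subsets of $\R^d$. We prove it first.

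\begin{proof}[Proof of Proposition \ref{p1}]
For a real random walk $(T_k)$, Sparre Andersen's identity (Feller, 1971, Section XII.7) reads
\[
1+\sum_{n\ge1}s^n\,\P(T_1\ge0,\dots,T_n\ge0)=\exp\sum_{k\ge1}\frac{s^k}k\,\P(T_k\ge0).
\]
For a symmetric walk, the $n$th coefficient is therefore at least $\binom{2n}n4^{-n}\ge1/(2\sqrt n)$. Any point outside $K$ is strictly separated from $K$ by a continuous linear functional. So a walk started at that point avoids $K$ for $n$ steps with probability at least $1/(2\sqrt n)$.

The events $\{S_{k-1}\in K,\ S_k\notin K,\dots,S_n\notin K\}$, $k\le n$, are disjoint. By the Markov property, the expected number of exits from $K$ is at most $2\sqrt n$. Entries and exits alternate, and the result follows.
\end{proof}

\subsection{Upper bound}

Let $X'$ be a further independent copy of $X$. By Theorem \ref{t1} and exchangeability, for every convex $K$,
\begin{equation}\label{beta}
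\P\big(1_K(S_k)\ne1_K(S_{k-1}+X')\big)\le\beta_k:=C\Big(\frac{d^{1/4}}{\sqrt k}+\frac{dL^{5/2}}k\Big),
\end{equation}
where we take $C\ge1$. Resampling does not detect a drift. It does control entries through faces at which the walk often moves outward, and exits through faces at which it often moves inward.

\begin{lemma}\label{l6}
Let $K=\bigcap_r\{x:\ip{\nu_r}x\le b_r\}$ be a polyhedron, and let $0<\alpha\le1$.
\begin{enumerate}
\item[(i)] If $\P(\ip{\nu_r}X\ge0)\ge\alpha$ for all $r$, then $\P(S_{k-1}\notin K,\ S_k\in K)\le\beta_k/\alpha$.
\item[(ii)] If $\P(\ip{\nu_r}X\le0)\ge\alpha$ for all $r$, then $\P(S_{k-1}\in K,\ S_k\notin K)\le C\beta_k/\alpha^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $S_{k-1}$ violates one of the constraints, then so does $S_{k-1}+X'$ with conditional probability at least $\alpha$, given $X_1,\dots,X_k$. Thus (i) follows from \eqref{beta}.

For (ii), we may assume $k\ge2$. Let $E=\{S_{k-1}\in K,\ S_k\notin K\}$. Let $F$ be the event that, for every $r$, at least $\alpha(k-1)/2$ indices $j<k$ satisfy $\ip{\nu_r}{X_j}\le0$. By \eqref{vc} and Markov's inequality for $W^2$,
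\[
\P(F^c)\le\frac{Cd}{\alpha^2(k-1)}\le\frac{C\beta_k}{\alpha^2}.
\]
On $E\cap F$, a constraint violated by $S_k$ is also violated by $S_k-X_j$ for at least $\alpha(k-1)/2$ indices $j<k$. But $S_k-X_j$ is just $S_{k-1}$ with its $j$th summand resampled. Hence
\[
\frac{\alpha(k-1)}2\,\P(E\cap F)\le\sum_{j<k}\P(S_{k-1}\in K,\ S_k-X_j\notin K)\le(k-1)\beta_{k-1}.
\]
Since $\beta_{k-1}\le2\beta_k$, this proves (ii).
\end{proof}

Now let $K$ be any polyhedron and $X$ any random vector. Every normal satisfies the hypothesis of (i) or that of (ii) with $\alpha=1/2$. Accordingly, write $K=K_1\cap K_2$, where (i) applies to $K_1$ and (ii) applies to $K_2$. A crossing of $K$ is a crossing of $K_1$ or of $K_2$. Since entries and exits alternate, it suffices to count entries into $K_1$ and exits from $K_2$. With $B=dL^{5/2}$, we get
\[
\E N_n(K)\le2+C\sum_{k\le n}\beta_k\le C\big(d^{1/4}\sqrt n+B(1+\log n)\big).
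\]
Here $\log n\le2\log B+2\sqrt n/B$ and $\log B\le CL$. Together with $N_n(K)\le n$, this proves the upper bound in \eqref{e2}.

\subsection{Examples}\label{ex}

The lower bound in \eqref{e2} follows from two constructions.

\medskip
\noindent\emph{The bound $M(d,n)\ge c\min\{n,d^{1/4}\sqrt n\}$.} Simple random walk on a line, with $K=\{0\}$, crosses at time $t$ with probability at least $c/\sqrt t$. We may therefore assume that $n\ge2$ and that $k=d-1$ exceeds a large absolute constant.

We use a Poisson version of the random polyhedron of Nazarov (2003). Let $\gamma$ be the standard Gaussian measure on $\R^k$, let $\overline\Phi$ be the standard normal tail, and put $h=k^{1/4}$. Let $\Pi$ be a Poisson process with intensity $\Lambda=\gamma/\overline\Phi(h)$, and define
\[
P=\{x\in\R^k:\ip\xi x\le h\sqrt k\ \text{ for all }\xi\in\Pi\}.
\]
We claim that if $|x|$ and $|y|$ are within $20$ of $\sqrt k$, and $\psi$ is the angle between $x$ and $y$, then
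\begin{equation}\label{sep}
\P\big(1_P(x)\ne1_P(y)\big)\ge c\min\{1,h\sin\psi\}.
\end{equation}

To see this, assume $|x|\le|y|$. Put $h_x=h\sqrt k/|x|$ and $A_x=\{\xi:\ip\xi{x/|x|}>h_x\}$, and define $h_y,A_y$ likewise. Then $h_y\le h_x$ and both equal $h+O(1/h)$, so $\Lambda(A_x)\le C$. Choose orthonormal coordinates in which
\[
\ip\xi{y/|y|}=\xi_1,\qquad\ip\xi{x/|x|}=\xi_1\cos\psi+\xi_2\sin\psi.
\]
With $\eta=\min\{\sin\psi,1/h\}$, the set $\{h_y<\xi_1\le h_y+\eta,\ \xi_2\le-1\}$ lies in $A_y\setminus A_x$. Its Gaussian measure is at least $c\eta e^{-h^2/2}\ge c\eta h\overline\Phi(h)$. Consequently
\[
\P(x\in P,\ y\notin P)=e^{-\Lambda(A_x)}\big(1-e^{-\Lambda(A_y\setminus A_x)}\big)\ge c\eta h,
\]
which proves \eqref{sep}.

Take steps $X_i=(1,G_i)\in\R^d$, where the $G_i$ are independent standard Gaussian vectors in $\R^k$, independent of $\Pi$. Since $P$ is convex and contains the origin, the set
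\[
K=\{(t,x):t>0,\ x\in\sqrt t\,P\}
\]
is convex. Moreover, $S_t\in K$ if and only if $Z_t:=(G_1+\cdots+G_t)/\sqrt t\in P$.

For $t\ge2$, let $G_t^\perp$ be the component of $G_t$ orthogonal to $Z_{t-1}$. By Chebyshev's inequality, with probability at least $1/2$ the three lengths $|Z_{t-1}|,|Z_t|,|G_t^\perp|$ are within $10$ of $\sqrt k$. The angle between $Z_{t-1}$ and $Z_t$ then satisfies
\[
\sin\psi=\frac{|G_t^\perp|}{\sqrt t\,|Z_t|}\ge\frac1{2\sqrt t}.
\]
By \eqref{sep}, the expected number of crossings, averaged over $P$, is at least
\[
c\sum_{t=2}^n\min\{1,k^{1/4}/\sqrt t\}\ge c\min\{n,d^{1/4}\sqrt n\}.
\]
Some realization of $P$ attains this bound.

\medskip
\noindent\emph{The bound $M(d,n)\ge c\min\{n,d\}$.} Since $M(d,n)\ge1$ is nondecreasing in both arguments, it suffices to show that $M(2n+1,n)\ge n/2$. Let $\chi(t)=(1,t,\dots,t^{2n})$ and $X=\chi(T)$, where $T$ is uniform on $\{1,\dots,n^2\}$. For $A\subseteq\{1,\dots,n^2\}$ with at most $n$ elements, put $x_A=\sum_{t\in A}\chi(t)$. The polynomial
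\[
q(t)=1-2\prod_{a\in A}(t-a)^2
\]
equals $1$ on $A$ and is at most $-1$ at all other integers. So $\sum_{t\in A'}q(t)$, which is a linear function of $x_{A'}$, has its unique maximum at $A'=A$. Thus no $x_A$ is a convex combination of the others.

Let $K$ be the convex hull of the points $x_A$ with $A$ of even size. With probability at least $1/2$ the first $n$ steps are distinct, and the walk then crosses at every step. This completes the proof of Theorem \ref{t2}.

\section{Proof of Theorem \ref{t3}}

Under the hypothesis of (a), both parts of Lemma \ref{l6} apply to every polyhedron. This gives \eqref{e3}.

For sharpness, take symmetric steps $G_i$ in $\R^k$, with $k$ large and $n\ge\sqrt k$, and let $K=\sqrt n\,P$ in the notation of Section \ref{ex}. We apply \eqref{sep} to $x=\sqrt{1-1/n}\,Z_{n-1}$ and $y=Z_n$. On the event used there, $|x|$ differs from $|Z_{n-1}|$ by at most $2$, and the angle is unchanged. Hence $\pi_n\ge ck^{1/4}/\sqrt n$.

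For (b), if $\ip\nu X=1$ almost surely, take $K=\{x:\ip\nu x=n\}$. If there is no such $\nu$, the affine hull of the support of $X$ contains the origin. The case $X=0$ is trivial, so after passing to this subspace we may assume that $X$ is not concentrated on any hyperplane. As in Zaitsev (2023), choose $R$ such that $q=\P(|X|\le R)>0$ and the conditional distribution $\mu$ of $X$ given $|X|\le R$ has nonsingular covariance. Below, $C_X$ denotes constants depending on the distribution of $X$.

Let $Y_m$ be a sum of $m$ independent vectors with distribution $\mu$, and let $\Gamma_m$ be a Gaussian vector with the same mean and covariance. The theorem of Sazonov (1968) states that
\[
\sup_{K\ \mathrm{convex}}|\P(Y_m\in K)-\P(\Gamma_m\in K)|\le C_Xm^{-1/2}.
\]
Let $K$ be convex, let $0<|y|\le R$, and put $D=K\triangle(K-y)$. Every line parallel to $y$ meets $D$ in a set of length at most $2R$. The conditional density of $\Gamma_m$ on such a line is at most $C_Xm^{-1/2}$. Therefore $\P(\Gamma_m\in D)\le C_Xm^{-1/2}$. Since $1_D=1_K+1_{K-y}-2\cdot1_{K\cap(K-y)}$, the same bound holds for $Y_m$, uniformly in $K$ and $y$.

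Now condition on the indices and values of those of $X_1,\dots,X_{n-1}$ which are longer than $R$. The number $\zeta$ of remaining steps is binomial with parameters $n-1$ and $q$. Hence, for $|y|\le R$,
\[
\P\big(1_K(S_{n-1})\ne1_K(S_{n-1}+y)\big)\le C_X\,\E(1+\zeta)^{-1/2}\le C_Xn^{-1/2}.
\]
Finally, compare both $S_{n-1}$ and $S_n$ with $S_{n-1}+X'$, conditionally on $|X'|\le R$. By the last display and \eqref{beta},
\[
\pi_n\le C_Xn^{-1/2}+\beta_n/q=O(n^{-1/2}).
\]
This proves (b).

\end{document}
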